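# A Scalar Proof of the Complexity Bound for Tseng's Linear Complementarity Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng proved that a weighted path following algorithm for linear complementarity problems with positive semi-definite matrices converges linearly from any interior solution. From a suitably centered start it needs $O(\sqrt m L)$ iterations, where $m$ is the number of variables and $L$ is the input length. We give a shorter proof for the same algorithm, starting condition and rate. The proof applies monotonicity to two consecutive iterates and sums a scalar inequality over the coordinates. Its induction uses no proximity function, no formula for the Newton direction and no matrix estimate. Tseng's step count is recovered up to rounding and one initial step, a correction that is needed only at low accuracy. The argument also covers line search, and free variables whose matrix is positive definite.

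**Key Words:** linear complementarity, path following, Newton step, monotonicity.

## 1. Introduction

Given an $m\times m$ matrix $Q$, an $n\times m$ matrix $A$, and vectors $c\in\Re^m$ and $b\in\Re^n$, attach to each $(x,u)\in\Re^m\times\Re^n$ the slack
$$s=Qx+c-A^Tu .$$
The linear complementarity problem (LCP) asks for a pair with
$$Ax=b,\qquad x\ge0,\qquad s\ge0,\qquad \langle x,s\rangle=0. \tag{1.1}$$
A pair with $Ax=b$, $x>0$ and $s>0$ is called an *interior solution*. Superscripts carry over to slacks, so that $s^+$ belongs to $(x^+,u^+)$. We write $X$ and $W$ for the diagonal matrices formed from $x$ and $w$, $e$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm. The following is in force throughout.

**Assumption A:**

(a) $\langle z,Qz\rangle\ge0$ for all $z$. [$Q$ need not be symmetric.]

(b) The rows of $A$ are linearly independent.

Put $\Xi=\{x>0\mid Ax=b\}$ and, for a weight vector $w>0$,
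$$\theta(w)=\min_j w_j,\qquad \mu(w)=\|w\|/\theta(w),\qquad \nu(w)=\textstyle\sum_j w_j/\theta(w).$$

Polynomial path following for (LCP) goes back to Kojima, Mizuno and Yoshise [3]. Tseng's algorithm [9] repeatedly takes one Newton step for the equation $s=X^{-1}w$ over $\Xi\times\Re^n$ and multiplies $w$ by a constant $\alpha$. His main result concerns an initial weight $\omega$ and a starting point at which a certain Lyapunov function $\rho_\omega$ is at most $\beta<1$. It says that the iterates stay interior and that $Xs$ tends to zero at the rate $\alpha=(\beta^2+\mu(\omega))/(\beta+\mu(\omega))$. This gives $O(\sqrt mL)$ steps when $\beta$ is fixed, $\mu(\omega)=O(\sqrt m)$ and $\|\omega\|\le2^{O(L)}$.

The short analyses of this Newton step known to us share a plan. They attach a proximity measure to the iterate, bound the step by the measure, and then bound the next measure by the step. Tseng solves for the step through a Schur complement and works in a norm that depends on $x$ and $Q$. For linear programs with equal weights, Roos and Vial [7] and Roos, Terlaky and Vial [6, Ch. 6] use a least squares characterization of the step. For equal weights and no equality constraints, Ma, Végh and Vladu [4, §3.1, §4.2] express the step through an inverse matrix and bound its operator norm. Their analysis also handles sufficient matrices. The elementary primal-dual proof in [5] concerns a different step, and needs separate arguments for positivity and for the size of the scaling factors.

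We dispense with the intermediate measure. Monotonicity, applied to two consecutive iterates, bounds each step directly by the one before it. The resulting induction consists of the two displays (2.7) and (2.8). Unequal weights, equality constraints and a nonsymmetric $Q$ add nothing to its length. The function $\rho$ appears only to connect with Tseng's starting condition and invariant, and it is not needed when the algorithm starts at an interior solution with $\omega=Xs$.

The ingredients are known, and our contribution is the shorter route through them. The product identity in (2.3) is used in [4], [6], [7] and [9]. The size of the scaled step is the quantity tracked by Goldfarb and Liu [1], for symmetric $Q$ and equal weights. The closest relative of (2.8) is the linear programming estimate in [6, Ch. 6], which treats a step and a parameter update together and from which we take the idea of discarding a cross term. Arguing from monotonicity alone is standard for resolvents, and is used for path following in [8].

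The key estimate is proved in §2. We state the algorithm in §3 and derive its complexity in §4. Starting points are the subject of §5, and §6 treats line search and free variables.

## 2. Technical Preliminaries

If $Ax=Ax'=b$, then $x'-x$ is orthogonal to the range of $A^T$. Hence, whatever $u$ and $u'$ are,
$$\langle x'-x,\,s'-s\rangle=\langle x'-x,\,Q(x'-x)\rangle\ge0. \tag{2.1}$$

Let $x\in\Xi$ and $w>0$. The *step from $x$ with weight $w$* produces $(x^+,u^+)$, where $x^+=x+z$ and
$$(Q+X^{-2}W)z-A^Tu^+=X^{-1}w-Qx-c,\qquad Az=0. \tag{2.2}$$
[This square system is nonsingular. A solution of the homogeneous system has $\langle z,(Q+X^{-2}W)z\rangle=0$, so $z=0$, and then $u^+=0$ by Assumption A (b).] With $d=X^{-1}z$, the first equation of (2.2) reads $Xs^+=W(e-d)$. Thus $Ax^+=b$ and, for each $j$,
$$x_j^+=x_j(1+d_j),\qquad x_js_j^+=w_j(1-d_j),\qquad x_j^+s_j^+=w_j(1-d_j^2). \tag{2.3}$$

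Fix $\beta\in(0,1)$, and call the step *short* if
$$\textstyle\sum_j w_jd_j^2\le\beta^2\theta(w). \tag{2.4}$$
A short step has $|d_j|\le\beta$ for every $j$, so (2.3) gives
$$x^+\in\Xi,\qquad (1-\beta^2)w\le X^+s^+\le w. \tag{2.5}$$

Suppose that the step is short, and that $\alpha\in(0,1)$ satisfies
$$\beta^4+(1-\alpha)^2\nu(w)\le\alpha^2\beta^2. \tag{2.6}$$
Take a second step, from $x^+$ with weight $\alpha w$. Let $d^+$ be its scaled displacement and $(x^{++},u^{++})$ its result, and set
$$p_j=\alpha d_j^+,\qquad q_j=d_j^2-(1-\alpha).$$
By (2.3) for the two steps,
$$\alpha(x_j^{++}-x_j^+)=x_j^+p_j,\qquad x_j^+(s_j^{++}-s_j^+)=\alpha w_j(1-d_j^+)-w_j(1-d_j^2)=w_j(q_j-p_j).$$
So (2.1) and the scalar inequality $2p(q-p)\le q^2-p^2$ yield
$$0\le2\alpha\langle x^{++}-x^+,\,s^{++}-s^+\rangle=\sum_j2w_jp_j(q_j-p_j)\le\sum_jw_j(q_j^2-p_j^2). \tag{2.7}$$
Since $q_j^2\le d_j^4+(1-\alpha)^2\le\beta^2d_j^2+(1-\alpha)^2$, it follows from (2.7), (2.4) and (2.6) that
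$$\sum_jw_jp_j^2\le\sum_jw_jq_j^2\le\big(\beta^4+(1-\alpha)^2\nu(w)\big)\theta(w)\le\alpha^2\beta^2\theta(w). \tag{2.8}$$
Dividing by $\alpha$ gives (2.4) for the second step. This establishes our key lemma.

**Lemma 1** *If a step with weight $w$ is short and $\alpha\in(0,1)$ satisfies (2.6), then the following step, taken with weight $\alpha w$, is short.*

To connect this with [9], recall Tseng's function on $\Xi\times\Re^n$:
$$\rho_w(x,u)=\big(\langle r,\Gamma^{-1}r\rangle/\theta(w)\big)^{1/2},\qquad r=w-Xs,\qquad \Gamma=W+\tfrac12X(Q+Q^T)X .$$
For the step from $x$ with weight $w$ we have $X(s^+-s)=r-Wd$. By (2.1), $\langle d,r-Wd\rangle\ge\langle Xd,QXd\rangle$, that is, $\langle d,\Gamma d\rangle\le\langle d,r\rangle$. The Cauchy–Schwarz inequality then gives $\langle d,\Gamma d\rangle\le\langle r,\Gamma^{-1}r\rangle$. As $\Gamma\succeq W$, and hence $\Gamma^{-1}\preceq W^{-1}$, we obtain:

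**Lemma 2** *For $(x,u)\in\Xi\times\Re^n$ and $w>0$, the step from $x$ with weight $w$ satisfies*
$$\sum_jw_jd_j^2\ \le\ \theta(w)\,\rho_w(x,u)^2\ \le\ \sum_j(w_j-x_js_j)^2/w_j .$$

## 3. The Homotopy Algorithm

The parameters are $\beta,\delta\in(0,1)$, a weight $\omega>0$, and any $\alpha\in(0,1)$ satisfying (2.6) with $w=\omega$.

**Homotopy Algorithm** (Tseng [9])

*Step 0:* Take $(x^1,u^1)\in\Xi\times\Re^n$ with $\rho_\omega(x^1,u^1)\le\beta$, and put $w^1=\omega$.

*Step $t$:* Obtain $(x^{t+1},u^{t+1})$ by the step (2.2) from $x^t$ with weight $w^t$, and put $w^{t+1}=\alpha w^t$. Stop if $w^t\le\delta\omega$.

[The stopping test in [9] is applied to $w^{t+1}$. We apply it to $w^t$, because this is the weight that bounds $X^{t+1}s^{t+1}$.]

Tseng's choice of the factor is
$$\alpha=\frac{\beta^2+\mu(\omega)}{\beta+\mu(\omega)},\qquad\text{so that}\qquad\frac1{1-\alpha}=\frac{\beta+\mu(\omega)}{\beta(1-\beta)}. \tag{3.1}$$
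It satisfies $\alpha\beta=\beta^2+(1-\alpha)\mu(\omega)$. Squaring this gives (2.6), since $\omega_j/\theta(\omega)\ge1$ implies $\nu(\omega)\le\mu(\omega)^2$. Everything below therefore applies to his choice.

## 4. Convergence Analysis

The first step is short by Lemma 2. Scaling $w$ does not change $\nu(w)$, so by Lemma 1 every step is short, and (2.5) holds at every step. Moreover, the residual $\alpha w-X^+s^+$ has components $w_jq_j$. The right-hand inequality of Lemma 2 and (2.8) therefore give
$$\rho_{\alpha w}(x^+,u^+)^2\le\frac{\sum_jw_jq_j^2}{\alpha^2\theta(w)}\le\beta^2 .$$
Together with $\log\alpha\le-(1-\alpha)$, this proves the main result, which corresponds to Lemmas 1 and 2 of [9].

**Theorem** *Let Assumption A hold, and let the parameters and the starting point be as in §3. Then each step $t$ is well defined, and*
$$x^{t+1}\in\Xi,\qquad 0<X^{t+1}s^{t+1}\le\alpha^{t-1}\omega,\qquad \rho_{w^{t+1}}(x^{t+1},u^{t+1})\le\beta .$$
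*The algorithm stops at an interior solution with $Xs\le\delta\omega$ after*
$$N=1+\lceil\log\delta/\log\alpha\rceil\le1+\lceil\log(1/\delta)/(1-\alpha)\rceil$$
*steps. For the choice (3.1), $N\le1+\big\lceil\log(1/\delta)(\beta+\mu(\omega))/(\beta(1-\beta))\big\rceil$.*

[The count in [9] omits the ceiling and the added 1. That form is valid when $\log(1/\delta)\ge4$, because $1/\log(1/\alpha)\le1/(1-\alpha)-1/2$. It cannot hold for $\delta$ near 1: if $X^1s^1=\omega$, the first step does not move, so at least two steps are needed.]

For completeness we include the standard passage to an exact solution (cf. [3]). Let the data be integers, and let $P$ be the polyhedron of all $(x,s,u)$ with
$$Ax=b,\qquad s-Qx+A^Tu=c,\qquad x\ge0,\qquad s\ge0 .$$
Let $L$ be the input length. After enlarging $L$ by a constant factor, we may assume that $m\le L$ and, by Hadamard's inequality, that all subdeterminants of these equations are at most $2^L$ in absolute value.

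Run the algorithm with $\delta=4^{-L}/(m^2(1+\|\omega\|))$. At termination, $\min\{x_j,s_j\}<2^{-L}/m$ for each $j$. Select the smaller variable of each pair, and let $\varphi$ be the linear function that sums the $m$ selected variables. Then $\varphi\ge0$ on $P$, and $\varphi<2^{-L}$ at the final iterate.

Consider the columns of the equations that belong to $u$ and to the positive components of $(x,s)$. If they are dependent, take a null vector supported on them. Its $(x,s)$ part is nonzero by Assumption A (b), so we can choose its sign to make some positive component decrease while $\varphi$ does not increase. Move along it until one more component vanishes.

After at most $2m$ such moves the columns are independent. By Cramer's rule, $\varphi$ is then either $0$ or at least $2^{-L}$. Hence $\varphi=0$, and the point solves (1.1). Each move, like each Newton step, costs $O(m^3)$ arithmetic operations, so we have:

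**Corollary** *In the setting of the Theorem, let the data be integers, let $\beta$ be fixed, and let $\alpha$ be given by (3.1). If $\mu(\omega)=O(\sqrt m)$ and $\|\omega\|\le2^{O(L)}$, then an exact solution of (LCP) is obtained from $O(\sqrt mL)$ steps and $O(m^{3.5}L)$ arithmetic operations, Step 0 excluded.*

## 5. Algorithm Initialization

The starting points below are those of [9].

Any interior solution $(x,u)$ can be used, with $\omega=Xs$. In this case $\rho_\omega(x,u)=0$, and $(z,u^+)=(0,u)$ solves (2.2). The first step is thus trivially short, and Lemma 1 with (2.5) already gives linear convergence at the rate (3.1).

Alternatively, suppose that we know $x\in\Xi$ and $\lambda\in\Re^n$ with $w=-XA^T\lambda>0$, so that $x$ is a weighted analytic center. Take $u=\eta\lambda$ and $\omega=\eta w$ for some $\eta>0$. Then $\omega-Xs=-X(Qx+c)$, and Lemma 2 gives
$$\rho_\omega(x,u)\le\|X(Qx+c)\|/(\eta\,\theta(w)),$$
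which is at most $\beta$ for large $\eta$.

For example, if $Ae=b$ and $e^T$ is the last row of $A$, we can take $x=w=e$, $\lambda=(0,\dots,0,-1)^T$ and $\eta=1+\|Qe+c\|/\beta$. Then $\mu(\omega)=\sqrt m$ and, for fixed $\beta$, $\|\omega\|\le2^{O(L)}$, as the Corollary requires.

## 6. Conclusion and Extensions

Tseng's theorem comes down to the fact that a short step is followed by a short step, and this fact uses only (2.1) and (2.3). We close by deriving his extensions in the same way.

Condition (2.6) permits a smaller factor than (3.1). Take $\beta=1/\sqrt2$ and $\alpha=1-1/g$. Then (2.6) becomes $(g-2)^2\ge4\nu(\omega)+2$, which holds for $g=2\sqrt{\nu(\omega)}+3$. This $g$ is at most $4\mu(\omega)+1$, whereas (3.1) has $1/(1-\alpha)>4\mu(\omega)+1$ for every $\beta$. [Dependence on $\sqrt\nu$ is familiar from primal-dual target following [2].]

A line search can replace the fixed factor. After a short step with weight $w$, put $v=X^+s^+$. By Lemma 2, the next step is short for any weight $\varepsilon w$ with $\varepsilon>0$ and $\rho_{\varepsilon w}(x^+,u^+)\le\beta$. A sufficient condition for this is
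$$\sum_j(\varepsilon w_j-v_j)^2/w_j\le\varepsilon^2\beta^2\theta(w). \tag{6.1}$$
This quadratic inequality fails at $\varepsilon=0$ and, by (2.8), holds at $\varepsilon=\alpha$. Its least solution therefore lies in $(0,\alpha]$ and has a closed form. Thus the rule that [9] gives for $Q=0$ is valid for every positive semi-definite $Q$.

For equal weights and $\beta=1/\sqrt2$, Tseng states without proof that the line search achieves a factor below $1-\gamma$, where $\gamma=1/(2\sqrt m)$. This is true for $m\ge3$. At $\varepsilon=1-\gamma$, the left side of (6.1) divided by $\theta(w)$ is
$$\sum_j(d_j^2-\gamma)^2\le(\tfrac12-2\gamma)\sum_jd_j^2+\tfrac14\le\max\{\tfrac14,\tfrac12-\gamma\}<\tfrac12(1-\gamma)^2 ,$$
where we used $\sum_jd_j^2\le\frac12$ and $\gamma<1-1/\sqrt2$.

Finally, add free variables $y\in\Re^{m'}$, and replace $Ax=b$ by
$$Ax+By=b,\qquad Hy+h-B^Tu=0, \tag{6.2}$$
where $H$ is positive definite. Start from a triple satisfying (6.2), $x>0$ and $\rho_\omega(x,u)\le\beta$. In (2.2), replace $Az=0$ by (6.2) for the new triple. A solution of the homogeneous system now has $\langle z,(Q+X^{-2}W)z\rangle+\langle y,Hy\rangle=0$, so the step is again well defined. It still satisfies (2.3). For two triples satisfying (6.2),
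$$\langle x'-x,\,s'-s\rangle=\langle x'-x,\,Q(x'-x)\rangle+\langle y'-y,\,H(y'-y)\rangle\ge\langle x'-x,\,Q(x'-x)\rangle ,$$
and this inequality is all that §2 takes from (2.1). Both lemmas, the Theorem and the line search therefore carry over, with (6.2) in place of $Ax=b$. In particular, the rate does not depend on $m'$.
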